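\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\smin}{\sigma_{\min}}

\title{A Short Proof of Gradient Descent Convergence for
Discrete-time Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Li, Li and Zhao proved that gradient descent on the discrete-time
static output feedback (SOF) cost, with an explicit step size, stays in its
initial sublevel set and approaches stationarity at a dimension-free rate.
Under full observation it converges linearly to the optimal cost. We give a
short, self-contained proof of their theorem with the same hypotheses, step
sizes and constants. We evaluate the Bellman residual of the new gain at the
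first-order prediction of its value matrix. This bounds the new cost by an
affine function of itself, and solving the inequality gives descent. The proof
uses no Hessian, coercivity, compactness or continuation argument.
\end{abstract}

\section{Introduction}

Policy gradient methods are a basic tool of reinforcement learning, and linear
quadratic control is a standard model in which to study them. For the linear
quadratic regulator (LQR), Fazel \emph{et al.} (2018) showed that gradient
descent finds the optimal state feedback at a linear rate, although the cost
is nonconvex \cite{fazel}. Later work includes
\cite{bu,bhandari,jansch}, and \cite{hu} is a survey.

In static output feedback (SOF), the controller sees only a linear function of
the state. The stabilizing gains may then form a disconnected set, and the
natural goal is a stationary point. Fatkhullin and Polyak obtained a
convergence rate in continuous time \cite{fatkhullin}. The discrete-time
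result is the main theorem of Duan \emph{et al.} (2021)
\cite[Theorem~1]{duan}.

The difficulty is a circularity. The smoothness constant $L$ is valid only on
a sublevel set, while smoothness is needed to show that a step stays in that
set. The proof in \cite{duan}, retained in the extended version
\cite{duan2}, computes and bounds the Hessian, proves coercivity, and deduces
compactness. It then advances along the gradient step in small increments
inside a larger sublevel set. Coercivity and Hessian bounds also underlie
\cite{bu,fatkhullin}. A second approach chains together perturbation bounds on
a small ball around the current gain. It is used in \cite{fazel} for LQR and
by Zhang \emph{et al.} (2026) for SOF \cite{zhang}. The latter analysis has a
different, dimension-dependent smoothness constant and a second restriction on
the step size.

This paper proves \cite[Theorem~1]{duan} in full by a direct computation. The
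argument has two parts.
\begin{enumerate}
\item If $J(K)\le\alpha$, then every $K'=K+Z$ in an explicit ball around $K$
is stabilizing and satisfies
\[
J(K')\le J(K)+\langle\nabla J(K),Z\rangle
+\frac{L\|Z\|^2}{2\alpha}\,J(K').
\]
Nothing is assumed about the cost at $K'$ or between $K$ and $K'$, so the
circularity does not arise.
\item A gradient step with step size at most $1/L$ lies in that ball. Solving
the inequality for $J(K')$ shows that the step stays in the sublevel set and
decreases the cost by the required amount.
\end{enumerate}
To our knowledge, this implicit inequality and its use are new. Three known
ingredients enter: a first-derivative estimate from the proof of
\cite[Lemma~5]{duan}, the stability certificate of Talebi and Mesbahi
\cite[Lemma~IV.1]{talebi}, and gradient domination \cite{fazel}. Each is
proved below in a few lines.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:prop} proves
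the implicit inequality, Section~\ref{sec:conv} deduces the theorem, and
Section~\ref{sec:concl} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and
$\|\cdot\|_F$ is the Frobenius norm, with inner product
$\langle X,Y\rangle=\Tr(X^\top Y)$. We write $\rho$ for the spectral radius,
$\smin$ for the least singular value, and $\preceq$ for the semidefinite
order. For $P\succ0$, let $\|x\|_P=(x^\top Px)^{1/2}$.

\section{Preliminaries}
\label{sec:prelim}

The plant and the controller are
\[
x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t,\quad u_t=-Ky_t,
\]
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$,
$K\in\mathbb R^{m\times d}$, and $C\in\mathbb R^{d\times n}$ has full row
rank. The initial state is random, with $X_0=\mathbb E\,x_0x_0^\top$ and
$\mu=\smin(X_0)>0$. Given weights $Q,R\succ0$, put $q=\smin(Q)$ and
\[
A_K=A-BKC,\qquad Q_K=Q+C^\top K^\top RKC .
\]
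On the open set $\mathbb K=\{K:\rho(A_K)<1\}$ of stabilizing gains, the cost is
\[
J(K)=\mathbb E\sum_{t\ge0}x_t^\top Q_Kx_t=\Tr(P_KX_0)=\Tr(Q_K\Sigma_K),
\]
where
\[
P_K=\sum_{t\ge0}(A_K^\top)^tQ_KA_K^t,\quad
\Sigma_K=\sum_{t\ge0}A_K^tX_0(A_K^\top)^t .
\]
These matrices are the unique solutions of
\begin{equation}\label{eq:lyap}
P_K=Q_K+A_K^\top P_KA_K,\quad \Sigma_K=X_0+A_K\Sigma_KA_K^\top ,
\end{equation}
so by Cramer's rule they are continuous in $K$. The first terms of the two
series and the two trace formulas give
\begin{equation}\label{eq:basic}
qI\preceq P_K\preceq\frac{J(K)}{\mu}I,\quad
\Sigma_K\succeq\mu I,\quad
\Tr\Sigma_K\le\frac{J(K)}{q}.
\end{equation}
In particular, $J>0$ on $\mathbb K$.

Fix $\alpha$ such that $\mathbb K_\alpha=\{K\in\mathbb K:J(K)\le\alpha\}$ is
nonempty, and define
\begin{gather}
p=\frac{\alpha}{\mu},\quad b=\|B\|\|C\|,\quad h=\|C\|^2\|R\|+b^2p,\nonumber\\
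\zeta_1=\frac{p+h-q}{q},\qquad
L=\frac{2\alpha}{q}\,(h+2bp\zeta_1).\label{eq:L}
\end{gather}
These are exactly the constants $\zeta_1$ and $L$ of \cite{duan}. Both are
positive, since $h>0$ and $p\ge q$ by \eqref{eq:basic}.

Let $J_s^*$ be the optimal cost of the state feedback LQR. Since $(A,B)$ is
stabilizable and $Q,R\succ0$, it is attained by a stabilizing state feedback
gain $K_s^*$ \cite{anderson}. If $C$ is invertible, then
$K^*=K_s^*C^{-1}$ minimizes $J$ and $J(K^*)=J_s^*$. We use this classical fact
only to define the quantities $K^*$ and $J_s^*$ in the theorem.

\section{Gradient and Cost Properties}
\label{sec:prop}

We first express the cost through an arbitrary guess $V$ for the value matrix.
Guessing the old value matrix gives the gradient. Correcting that guess to
first order gives the implicit inequality.

\subsection{Bellman Residual and Gradient}

For any gain $K$ and any symmetric $V$, the Bellman residual is
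\[
\mathcal R_K(V)=Q_K+A_K^\top VA_K-V .
\]
For $K\in\mathbb K$ and any $Z\in\mathbb R^{m\times d}$, expanding and using
\eqref{eq:lyap} gives
\begin{equation}\label{eq:expand}
\mathcal R_{K+Z}(P_K)=S_K(Z)+H_K(Z),
\end{equation}
where, with $E_K=RKC-B^\top P_KA_K$,
\begin{align*}
S_K(Z)&=(ZC)^\top E_K+E_K^\top ZC,\\
H_K(Z)&=(ZC)^\top(R+B^\top P_KB)ZC .
\end{align*}
For $K\in\mathbb K_\alpha$, it follows from \eqref{eq:basic} that
\begin{equation}\label{eq:PH}
P_K\preceq pI,\qquad H_K(Z)\preceq h\|Z\|^2I .
\end{equation}

\begin{lemma}[Cost and gradient formulas]\label{lem:cost}
For $K'\in\mathbb K$ and any symmetric $V$,
\begin{equation}\label{eq:cost}
J(K')=\Tr(VX_0)+\Tr\big(\mathcal R_{K'}(V)\Sigma_{K'}\big).
\end{equation}
Moreover, $\nabla J(K)=2E_K\Sigma_KC^\top$ for $K\in\mathbb K$.
\end{lemma}

\begin{proof}
By \eqref{eq:lyap},
$\Tr(VX_0)=\Tr((V-A_{K'}^\top VA_{K'})\Sigma_{K'})$. Hence the right side of
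\eqref{eq:cost} is $\Tr(Q_{K'}\Sigma_{K'})=J(K')$. Taking $V=P_K$ and
$K'=K+Z\in\mathbb K$ gives the usual performance difference formula
\begin{equation}\label{eq:diff}
J(K')-J(K)=\Tr\big((S_K(Z)+H_K(Z))\Sigma_{K'}\big).
\end{equation}
As $Z\to0$, this is $\Tr(S_K(Z)\Sigma_K)+o(\|Z\|)$, and
$\Tr(S_K(Z)\Sigma_K)=\langle2E_K\Sigma_KC^\top,Z\rangle$.
\end{proof}

\subsection{Cost Function Properties}

The matrix $Y$ below is the first-order change in $P_K$ along $Z$. Its bound
is the estimate of Duan \emph{et al.} mentioned in the introduction. Here we
read it off from the fact that one step under any gain costs at least
$q\|x\|^2$.

\begin{lemma}[First-order bound]\label{lem:first}
Let $K\in\mathbb K_\alpha$ and $Z\in\mathbb R^{m\times d}$, and put
$Y=\sum_{t\ge0}(A_K^\top)^tS_K(Z)A_K^t$. Then
\begin{equation}\label{eq:Y}
\pm Y\preceq\zeta_1\|Z\|P_K,\qquad
\Tr(YX_0)=\langle\nabla J(K),Z\rangle .
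\end{equation}
Consequently, $\|\nabla J(K)\|_F\le\zeta_1\alpha$.
\end{lemma}

\begin{proof}
Let $\|U\|=1$. By \eqref{eq:expand},
\begin{align*}
&P_K+S_K(U)+H_K(U)\\
&\qquad=Q_{K+U}+A_{K+U}^\top P_KA_{K+U}\succeq qI .
\end{align*}
So $-S_K(U)\preceq(p+h-q)I\preceq\zeta_1Q_K$ by \eqref{eq:PH}. Since $S_K$ is
linear, $\pm S_K(Z)\preceq\zeta_1\|Z\|Q_K$. Comparing the series for $Y$ and
$P_K$ term by term gives the first part of \eqref{eq:Y}. The second part holds
because $\Tr(YX_0)=\Tr(S_K(Z)\Sigma_K)$. For $Z=\nabla J(K)$, the two parts
give $\|Z\|_F^2\le\zeta_1\|Z\|J(K)\le\zeta_1\alpha\|Z\|_F$.
\end{proof}

We now take $V=P_K+Y$ in \eqref{eq:cost}. Both the old and the new closed loop
contract the norm defined by $P_K$. This one fact gives stability, as in
\cite{jansch,talebi}, and also bounds the residual.

\begin{lemma}[Implicit smoothness]\label{lem:implicit}
Let $K\in\mathbb K_\alpha$ and $2bp\|Z\|<q$. Then $K'=K+Z$ is stabilizing, and
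\begin{equation}\label{eq:implicit}
J(K')\le J(K)+\langle\nabla J(K),Z\rangle
+\frac{L\|Z\|^2}{2\alpha}J(K').
\end{equation}
\end{lemma}

\begin{proof}
Write $P=P_K$ and $\delta=\|Z\|$. For $x\ne0$, let $v=A_Kx$ and
$w=A_{K'}x=v-BZCx$. By \eqref{eq:lyap} and \eqref{eq:PH},
$\|v\|_P\le\|x\|_P\le\sqrt p\,\|x\|$, and
\begin{equation}\label{eq:contract}
\begin{aligned}
\|w-v\|_P&\le\sqrt p\,b\delta\|x\|<\frac{q\|x\|}{2\sqrt p}\\
&\le\frac{x^\top Q_Kx}{\|x\|_P+\|v\|_P}=\|x\|_P-\|v\|_P .
\end{aligned}
\end{equation}
Hence $\|w\|_P<\|x\|_P$. Thus $A_{K'}^\top PA_{K'}\prec P$, and
$K'\in\mathbb K$.

Let $Y$ be as in Lemma~\ref{lem:first}. Since $Y=S_K(Z)+A_K^\top YA_K$, adding
$Y$ to $P$ cancels the linear term in \eqref{eq:expand}:
\[
\mathcal R_{K'}(P+Y)=H_K(Z)+A_{K'}^\top YA_{K'}-A_K^\top YA_K .
\]
The matrix $Y$ is symmetric, and $\|P^{-1/2}YP^{-1/2}\|\le\zeta_1\delta$ by
\eqref{eq:Y}. Using \eqref{eq:contract} and $\|w+v\|_P\le2\sqrt p\,\|x\|$, we
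get
\begin{align*}
w^\top Yw-v^\top Yv&=(w-v)^\top Y(w+v)\\
&\le\zeta_1\delta\,\|w-v\|_P\,\|w+v\|_P\\
&\le2bp\zeta_1\delta^2\|x\|^2 .
\end{align*}
Together with \eqref{eq:PH} and \eqref{eq:L}, this shows
\[
\mathcal R_{K'}(P+Y)\preceq(h+2bp\zeta_1)\delta^2I
=\frac{L\delta^2}{2\alpha}\,qI .
\]
Now apply \eqref{eq:cost} with $V=P+Y$. Its first term is
$J(K)+\langle\nabla J(K),Z\rangle$ by \eqref{eq:Y}. Its second term is at most
$\frac{L\delta^2}{2\alpha}J(K')$, because $q\Tr\Sigma_{K'}\le J(K')$.
\end{proof}

The fully observed case also needs the following property, due to Fazel
\emph{et al.} \cite{fazel} for $C=I$ and stated in this form in \cite{duan}.
The Appendix gives the standard proof by completing a square.

\begin{lemma}[Gradient domination]\label{lem:pl}
If $C$ is invertible and $K\in\mathbb K$, then
\[
J(K)-J_s^*\le
\frac{\|\Sigma_{K^*}\|\,\|\nabla J(K)\|_F^2}{4\mu^2\smin(C)^2\smin(R)} .
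\]
\end{lemma}

\section{Convergence Analysis}
\label{sec:conv}

\subsection{Convergence to Stationary Points}

Starting from $K_0\in\mathbb K$, gradient descent sets
\begin{equation}\label{eq:gd}
K_{i+1}=K_i-\eta\nabla J(K_i).
\end{equation}

\begin{definition}
A gain $K\in\mathbb K$ with $\|\nabla J(K)\|_F\le\epsilon$ is called
$\epsilon$-stationary.
\end{definition}

\begin{theorem}[Duan \emph{et al.} {\cite[Theorem~1]{duan}}]\label{thm:main}
Let $\mu>0$ and $\alpha=J(K_0)$, let $L$ be given by \eqref{eq:L}, and let
$0<\eta\le1/L$. The iterates \eqref{eq:gd} have the following properties.
\begin{enumerate}
\item[(a)] Each segment $[K_i,K_{i+1}]$ lies in $\mathbb K_\alpha$, and the
cost decreases monotonically:
\begin{equation}\label{eq:descent}
J(K_{i+1})\le J(K_i)-\frac\eta2\|\nabla J(K_i)\|_F^2 .
\end{equation}
\item[(b)] For every $\epsilon>0$, some $K_i$ with
$i\le2\alpha/(\eta\epsilon^2)$ is $\epsilon$-stationary.
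\item[(c)] If $C$ is invertible and $\epsilon_J>0$, then
$J(K_N)-J_s^*\le\epsilon_J$ whenever
\[
N\ge\frac{\|\Sigma_{K^*}\|}{2\eta\mu^2\smin(C)^2\smin(R)}
\log\frac{J(K_0)-J_s^*}{\epsilon_J}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $K\in\mathbb K_\alpha$, $G=\nabla J(K)$ and $g=\|G\|_F^2$. For
$0\le\tau\le1/L$, Lemma~\ref{lem:first} and \eqref{eq:L} give
\[
2bp\|\tau G\|\le\frac{2bp\zeta_1\alpha}{L}\le\frac q2 .
\]
So Lemma~\ref{lem:implicit} applies to $Z=-\tau G$. The gain $K-\tau G$ is
stabilizing, and since $L\|Z\|^2\le\tau g$, its cost $J_\tau$ satisfies
\begin{equation}\label{eq:scalar}
J_\tau\le J(K)-\tau g+\frac{\tau g}{2\alpha}J_\tau
\qquad(0\le\tau\le1/L).
\end{equation}
We have $\tau g<\alpha$ on this whole interval. Otherwise the interval would
contain $\tau=\alpha/g$, where \eqref{eq:scalar} gives $J_\tau\le J_\tau/2$,
contrary to $J_\tau>0$. By \eqref{eq:scalar} again,
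\[
\Big(1-\frac{\tau g}{\alpha}\Big)J_\tau
\le\Big(1-\frac{\tau g}{2\alpha}\Big)J_\tau
\le\Big(1-\frac{\tau g}{\alpha}\Big)\alpha ,
\]
so $J_\tau\le\alpha$. Putting this into the right side of \eqref{eq:scalar}
gives $J_\tau\le J(K)-\tau g/2$. Part (a) follows by induction on $i$.

(b) If none of $K_0,\dots,K_{N-1}$ is $\epsilon$-stationary, summing
\eqref{eq:descent} gives $N\eta\epsilon^2/2\le\alpha-J(K_N)<\alpha$. Hence
there is a first $\epsilon$-stationary iterate, and its index is less than
$2\alpha/(\eta\epsilon^2)$.

(c) Put $c=2\eta\mu^2\smin(C)^2\smin(R)/\|\Sigma_{K^*}\|$ and
$\Delta_i=J(K_i)-J_s^*\ge0$. By \eqref{eq:descent} and Lemma~\ref{lem:pl},
$\Delta_{i+1}\le(1-c)\Delta_i\le e^{-c}\Delta_i$. Thus
$\Delta_N\le e^{-cN}\Delta_0\le\epsilon_J$ for the stated $N$.
\end{proof}

Parts (b) and (c) are the classical consequences of a descent inequality
\cite{polyak}, and the simplification lies in part (a). In \cite{duan}, that
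part rests on the Hessian formula, coercivity, compactness and the Hessian
bound (Lemmas 2--5 there), followed by the continuation argument. Here these
are replaced by Lemmas~\ref{lem:first} and~\ref{lem:implicit} and the scalar
inequality \eqref{eq:scalar}. The separate results of \cite{duan} on the
Hessian and on local minima are neither used nor reproved.

\subsection{Role of the Implicit Term}

A scalar example, not needed for the proof, shows why $J(K')$ belongs on the
right side of \eqref{eq:implicit}. Take $B=C=Q=R=X_0=1$, $A=1-\nu$, $K=0$ and
$\alpha=J(0)$, and let $\nu\downarrow0$. Then $\alpha\sim1/(2\nu)$,
$\nabla J(0)\sim-2\alpha^2$ and $L\sim8\alpha^3$. The radius $q/(2bp)$ is
asymptotic to $\nu$, the distance from $K$ to the nearest nonstabilizing gain.
For $Z=s\nu$ with fixed $|s|<1$, we have $J(Z)\sim\alpha/(1+s)$. After
division by $\alpha$, the two sides of \eqref{eq:implicit} tend to the two
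sides of the identity
\[
\frac1{1+s}=1-s+\frac{s^2}{1+s}.
\]
So neither the radius nor the coefficient in Lemma~\ref{lem:implicit} can be
improved by a constant factor. Taking $s<0$ shows that $J(K')$ on the right
cannot be replaced by $\alpha$.

\section{Conclusion}
\label{sec:concl}

The convergence theorem for gradient descent on the discrete-time SOF cost
follows from one bound on a Bellman residual. The current value matrix
certifies that the next gain is stabilizing, and its first-order correction
bounds the next cost in terms of itself. Solving that bound recovers the step
size range, the invariance of the sublevel set and both rates of
\cite[Theorem~1]{duan}, with no loss in the constants.

\appendix[Proof of Lemma~\ref{lem:pl}]

Let $Z=K^*-K$ and $r=\smin(R)$. Since $H_K(Z)\succeq r(ZC)^\top ZC$ and
$(rZC+E_K)^\top(rZC+E_K)\succeq0$, we have
\[
S_K(Z)+H_K(Z)\succeq-E_K^\top E_K/r .
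\]
By \eqref{eq:diff}, $J(K)-J_s^*\le\|\Sigma_{K^*}\|\|E_K\|_F^2/r$. As $C$ is
square and $\Sigma_K\succeq\mu I$, Lemma~\ref{lem:cost} gives
$\|\nabla J(K)\|_F\ge2\mu\,\smin(C)\|E_K\|_F$. The two bounds together prove
the lemma. \hfill$\square$

\end{document}
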